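# The price of impartiality for item diversity in recommendations, with asymptotically optimal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thresholded item diversity ($TIDiv$) of Antikacioglu, Bajpai and Ravi rewards a recommender for showing each item to users of many demographic types. Their algorithms choose a user's list by looking at her type. We ask how much of the optimum survives when the recommender is *impartial*: a user's list may depend on everyone's type except her own. Suppose that there are $k$ types, that the thresholds of each item are an arbitrary permutation of one vector, and that the $s$ smallest entries of this vector make up a share $P_s$ of its sum. (1) No impartial recommender guarantees more than a fraction $\Gamma=\min_{0\le s<k}\,[P_s+(1-P_s)/(s+1)]$ of the optimum in expectation. (2) Polynomial time impartial algorithms always obtain $\Gamma/8$. They obtain $(1-o(1))\Gamma$ when the smallest positive threshold grows or when $\Gamma\to0$, even if types overlap and are learned only after service. (3) For equal thresholds of any size, the optimal ratio is therefore $(2+o(1))/\sqrt k$. (4) In the same two limits, we determine the trade-off between item diversity and the value of the lists to the users.

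## 1. Introduction

Antikacioglu, Bajpai and Ravi [1] measure the diversity of a recommender system from two sides. Each user should see items of many categories, and each item should reach users of many types, such as age groups or occupations. The second requirement is the distinctive part of their proposal. It lets a business collect feedback on its catalog from a varied audience.

Meeting this requirement optimally means sending a user to an item *because* she has a type that the item lacks. There are three reasons why a platform may be unable to do so. First, it may be unwilling, or not permitted, to let a protected attribute change what its holder is shown. Second, it may learn who a user is only when she leaves feedback. Finally, it may have only probabilistic predictions of the attribute. In each case, her list is chosen without her own type. How much item diversity does this cost?

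With $k$ disjoint types, we can guess a user's type uniformly and show her the list she would receive if the guess were right. This keeps a $1/k$ fraction of the optimum. It might seem hard to do better, since every type can call for a different item.

However, a wrong guess hurts only when the chosen item has already met its threshold for the user's true type, and the recommender has then been paid for that threshold. To force a guess among $s+1$ types, an instance must give away $s$ thresholds at each item involved. For equal thresholds, this suggests a ratio of about $\min_s\,[s/k+1/(s+1)]\approx 2/\sqrt k$. We prove that the precise form of this calculation gives the right answer, including the constant, when the thresholds are large or the ratio is small.

## 2. Related Work and Contributions

We first review diversity objectives with known types, and then work on hidden attributes and the tools we borrow.

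### 2.1. System-wide Diversity

In [1], the objective is maximized by minimum cost flow for disjoint types and categories, and is shown to be NP-hard when they overlap. The authors observe that their baselines, which are given no user types, are poor proxies for $TIDiv$. Related objectives have been studied for offline matching [2] and online matching [3]. These works know the type of an agent before matching her.

### 2.2. Hidden Attributes

**Fairness with uncertain attributes:** Mehrotra and Vishnoi [4] study fair ranking with noisy attributes. The closest model to ours is that of Molina, Gast, Loiseau and Perchet [5], who allocate online under a fairness penalty without observing protected attributes. They bound regret against an oracle that does not see the attributes either. Ling and Ziani [6] show that group-blind recommendation loses welfare when groups have different tastes. In our problem, the loss comes from the thresholds alone.

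**Stochastic outcomes:** Udwani [7] gives optimal constant ratios for online submodular welfare when the outcome of an action is seen only after it is taken. His benchmark also cannot foresee outcomes, and he notes that benchmarks which can are usually uninformative. Our benchmark knows every type, so our bounds measure the value of that information. We know of no earlier bounds of this kind for $TIDiv$.

### 2.3. Impartiality and Online Allocation

The word *impartial* comes from peer selection [8], where an agent's report must not affect her own outcome. Our random-order algorithm updates dual variables by online gradient steps, following Agrawal and Devanur [9]. Its analysis restricts the optimum to a random subset of users, as in Kesselheim et al. [10]. We also use systematic sampling [11] and Scarf's mean-variance bound [12]. The main new ingredient is the pair of inequalities in Subsection 4.1.

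### 2.4. Summary of Contributions

1. We define an explicit quantity $\Gamma_t$ from the thresholds. When items may permute a fixed threshold vector, an impartial recommender that keeps a $1-t$ fraction of the users' value cannot guarantee more than a $\Gamma_t$ fraction of the optimal $TIDiv$ (Theorem 3.4).

2. If every positive threshold is at least $\ell$, we attain $(1-O(1/\sqrt\ell))\Gamma_t$. We do so both from predictions of independent types (Theorem 4.4) and for arbitrary types revealed after service in random order (Theorem 4.5).

3. For arbitrary thresholds and any fixed order of service, we attain $(1-7(\Gamma_t/t)^{1/3})\Gamma_t$ (Theorem 5.1). For equal thresholds and fixed $t$, the optimal ratio is thus $(2+o(1))\sqrt{t/k}$ as $k\to\infty$ (Corollary 3.2).

## 3. Impartial Recommendations

Let $G=(L\cup R,E)$ be a bipartite graph of candidate recommendations between users $L$ and items $R$. A *list* for user $u$ is a set of at most $c_u$ of her neighbors $N(u)$, and we may assume $c_u\le|N(u)|$. A solution $H$ gives each user a list $H(u)$.

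Each user has a set of types $B(u)\subseteq[k]$. The types are *disjoint* if each of these sets is a singleton. A *slot* is a pair $\sigma=(v,b)$ of an item and a type, and it has an integer threshold $\lambda_\sigma\ge0$. User $u$ *hits* this slot if $v\in H(u)$ and $b\in B(u)$. With $\delta^H_\sigma$ denoting the number of hits,
$$TIDiv(H)=\sum_\sigma\min(\lambda_\sigma,\delta^H_\sigma).$$
Unit thresholds give the metric $ItemDiv$ of [1].

The full objective of [1] is $U(H)+\mu\,TIDiv(H)$, where $\mu\ge0$ and $U$ is the sum of relevance and weighted user-side diversity. We assume only that $U(H)=\sum_u f_u(H(u))$ with $f_u\ge0$. The graph, the thresholds and the $f_u$ are inputs that stay fixed when types change. Let $U^*$ and $I^*$ be the separate maxima of $U$ and $TIDiv$.

A randomized recommender is *impartial* if changing $B(u)$ alone never changes the distribution of $H(u)$.

> **Input:** A graph $G$, display constraints $c_u$, values $f_u$, thresholds $\lambda_\sigma$, types $B(u)$, and a parameter $t\in(0,1]$.
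>
> **Output:** An impartially chosen solution $H$ with $\mathbb E\,U(H)\ge(1-t)U^*$ and $\mathbb E\,TIDiv(H)\ge\gamma I^*$, for as large a *ratio* $\gamma$ as possible.

Taking $t=1$ removes the requirement on $U$. Our algorithms work in two settings.

**Revealed types:** Users are served one at a time, and $B(u)$ is disclosed only after $H(u)$ is fixed. The types are arbitrary, but fixed in advance. Any algorithm for this setting is impartial when run in an order that does not depend on the types.

**Predicted types:** The sets $B(u)$ are independent random variables, and the recommender sees only $p_{ub}=\Pr[b\in B(u)]$. The ratio is measured against $\mathbb E\,I^*$, the optimum of someone who sees the realized types.

### 3.1. The optimal ratio

Let $\Lambda_v=\sum_b\lambda_{vb}$, and assume that some $\Lambda_v$ is positive. Let $P_s$ be the minimum, over items with $\Lambda_v>0$, of the sum of the $s$ smallest thresholds of $v$ divided by $\Lambda_v$. Thus $0=P_0\le\dots\le P_k=1$. Let $\ell$ be the smallest positive threshold, and define
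$$\Gamma_t=\min_{0\le s<k}\left[P_s+\frac{t\,(1-P_s)}{s+1}\right]\le t .$$

**Theorem 3.1.** *Fix $t\in(0,1]$ and a nonzero vector of $k$ thresholds. Let $\gamma_t^*$ be the supremum of the ratios that impartial recommenders guarantee over all instances in which each item's thresholds are a permutation of this vector. Then*
$$\max\left\{\frac18,\ \ 1-\frac4{\sqrt\ell},\ \ 1-7\Big(\frac{\Gamma_t}{t}\Big)^{1/3}\right\}\Gamma_t\ \le\ \gamma_t^*\ \le\ \Gamma_t .$$
*The same bounds hold for predicted types, and they hold whether or not types may overlap.*

The upper bound is Theorem 3.4. The lower bounds follow from Theorems 4.4, 4.5 and 5.1, which do not need the items to share a threshold vector.

**Corollary 3.2.** *Suppose that all thresholds have the same positive value. For fixed $t$ and $k\to\infty$, we have $\gamma_t^*=(2+o(1))\sqrt{t/k}$, uniformly in that value. The best impartial ratio for the objective $U+\mu\,TIDiv$ with $\mu>0$ is $(2+o(1))/\sqrt k$.*

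*Proof.* Here $P_s=s/k$. Writing $r=s+1$,
$$\Gamma_t=\frac1k\min_{1\le r\le k}\Big[r+\frac{t(k+1)}r-1-t\Big]=(2+o(1))\sqrt{t/k}.$$
The first claim follows from Theorem 3.1. For the second, the optimum is at most $U^*+\mu I^*$, so we take $t=1-2/\sqrt k$ and use $t\Gamma_1\le\Gamma_t\le\Gamma_1$. The upper bound is the case $t=1$ with $U\equiv0$. ∎

For the attribute sizes $k=2,6,19$ used in [1], large equal thresholds give limiting ratios $\Gamma_1=3/4$, $5/9$ and $7/19$.

We use two standard tools. The first is systematic sampling [11]. For $x\in[0,1]^m$, it efficiently draws a set that contains each $i$ with probability $x_i$ and whose size is the floor or ceiling of $\sum_ix_i$. The second is the following form of Scarf's bound.

**Proposition 3.3.** *Let $\lambda>0$ be real. If $X\ge0$ has mean $y\le\lambda$ and variance at most $y$, then $\mathbb E\min(\lambda,X)\ge(1-\frac1{2\sqrt\lambda})\,y$.*

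*Proof.* We may assume $\lambda\ge1/4$. Put $d=\lambda-y$. Then
$$2\,\mathbb E(X-\lambda)^+=\mathbb E|X-\lambda|-d\le\sqrt{y+d^2}-d\le y/\sqrt\lambda .$$
The last step holds because $(d+y/\sqrt\lambda)^2-d^2=y(2d/\sqrt\lambda+y/\lambda)\ge y(d+y)/\lambda=y$. ∎

### 3.2. The upper bound

**Theorem 3.4.** *In the setting of Theorem 3.1, $\gamma^*_t\le\Gamma_t$, even for disjoint types and $c_u=1$. The same holds for predicted types.*

*Proof.* Let the vector be $\lambda_1\le\dots\le\lambda_k$, with sum $\Lambda$, and fix $s<k$. For each of the $k!$ assignments of its positions to types, create $M$ items. Let $A(v)$ be the set of types that item $v$ assigns to the first $s$ positions. Call $(v,b)$ *small* if $b\in A(v)$, and *large* otherwise.

The thresholds sum to $C=Mk!\Lambda$, of which the small slots hold $P_sC$. For any $s$-set $A$ and any $b\notin A$, the slots $(v,b)$ with $A(v)=A$ have total threshold
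$$D=M\,s!\,(k-s-1)!\,(\lambda_{s+1}+\dots+\lambda_k).$$

For each small slot $(v,b)$, add $\lambda_{vb}$ users of type $b$ who are adjacent only to $v$. For each $(s+1)$-set $T\subseteq[k]$, add $(s+1)D$ *uncertain* users, adjacent to the items with $A(v)\subset T$. Their types are independent and uniform in $T$. There are $(1-P_s)C$ uncertain users in all. Finally, add an item $v_0$ with thresholds $\lambda_1,\dots,\lambda_k$, adjacent to all uncertain users. Its edges have relevance 1, and nothing else contributes to $U$.

If the types are known, we fill every small slot and send the users of group $T$ and type $b$ to items with $A(v)=T\setminus\{b\}$. The number of these users is binomial with mean $D$. By Proposition 3.3, $\mathbb E\,I^*\ge(1-\frac1{2\sqrt D})C$.

Now consider a recommender with $\mathbb E\,U\ge(1-t)U^*$. In expectation, it shows an item other than $v_0$ to at most $t(1-P_s)C$ uncertain users. If it is impartial, or sees only predictions, then each user's item is independent of her type. An uncertain user who is shown $v\ne v_0$ therefore hits a large slot with probability $1/(s+1)$. Hence
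$$\mathbb E\,TIDiv(H)\le P_sC+\frac{t(1-P_s)C}{s+1}+\Lambda .$$
A ratio that holds for every assignment of types also holds on average. Let $M\to\infty$ and minimize over $s$. ∎

*Remark.* Some information about types is needed to beat $1/k$. Take unit thresholds, items $\mathbb Z_k^d$, and users $(y,j)\in\mathbb Z_k^d\times\mathbb Z_k$ with $c_u=1$ and candidates $y+je_1,\dots,y+je_d$. If each user's type is $y_i$, then using direction $i$ fills all $k^{d+1}$ slots. A user differs from her item in at most one coordinate, so any fixed $H$ earns at most $dk^d+k^{d+1}$ in total over the $d$ choices of $i$. Its average ratio is at most $1/k+1/d$.

## 4. Large Thresholds

All our algorithms compute, for each user, a vector in
$$X_u=\Big\{x\in[0,1]^{N(u)}:\ \sum_vx_v\le c_u\Big\}.$$
To *serve $u$ by $x$* means the following, with fresh randomness for each user. With probability $t$, show her a list drawn from $x$ by systematic sampling. Otherwise show her a list that maximizes $f_u$.

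This gives $\mathbb E\,U\ge(1-t)U^*$, so it remains to bound $TIDiv$. Our running times do not count the maximization of $f_u$. That step is a flow problem for disjoint categories [1], can be done by enumeration for bounded $c_u$, and is unnecessary when $t=1$.

### 4.1. Hedging over types

Give each slot a weight $\theta_{vb}\in[0,1]$, thought of as the value of one more hit. If an item has $s$ weights equal to 0 and the rest equal to 1, we would like to promise $1/(s+1)$ to each type of weight 1. The difficulty is to extend this promise to fractional weights without loss.

Let $\varphi$ be the piecewise linear function on $[0,\infty)$ with $\varphi(s)=1/(s+1)$ at the integers. It is convex and decreasing. For $\theta\in[0,1]^k$, define
$$\psi_b(\theta)=\theta_b\cdot\varphi\Big(\sum_{i\ne b}(1-\theta_i)\Big).$$
We first show that these promises are large enough for every item.

**Proposition 4.1.** *Let $\lambda_1,\dots,\lambda_k$ be the thresholds of an item. For all $\theta\in[0,1]^k$ and all $y_b\in[0,\lambda_b]$,*
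$$\sum_b\big[\lambda_b(1-\theta_b)+t\,\psi_b(\theta)\,y_b\big]\ \ge\ \Gamma_t\sum_by_b .$$

*Proof.* We may assume $\Lambda=\sum_b\lambda_b>0$. Suppose first that $\theta$ is 0 on a set $A$ of size $s$ and 1 elsewhere. The left side minus the right side is
$$\lambda(A)-\Gamma_t\,y(A)+\Big(\frac t{s+1}-\Gamma_t\Big)\,y([k]\setminus A).$$
This is nonnegative if $s=k$ or $t/(s+1)\ge\Gamma_t$. Otherwise it is smallest at $y=\lambda$, where it equals $\Lambda\,[P+t(1-P)/(s+1)-\Gamma_t]$ with $P=\lambda(A)/\Lambda$. The bracket is nondecreasing in $P$, and $P\ge P_s$, so it is nonnegative.

Now let $\theta$ be fractional, and write $\sum_i(1-\theta_i)=j-d$ with $j\ge1$ an integer and $d\in[0,1)$. Draw $A$ by systematic sampling from $(1-\theta_i)_i$. Then $|A|=j-1$ with probability $d$, and $|A|=j$ otherwise. We have
$$\Pr[b\notin A,\ |A|=j-1]\le\min(d,\theta_b)\le\theta_b(d+1-\theta_b).$$
The last step is clear if $d\ge\theta_b$, and otherwise the difference is $(1-\theta_b)(\theta_b-d)\ge0$. Consequently
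$$\mathbb E\,\psi_b(\mathbf 1-\mathbf 1_A)\le\theta_b\big[\varphi(j)+(d+1-\theta_b)(\varphi(j-1)-\varphi(j))\big]\le\theta_b\,\varphi(j-d-1+\theta_b)=\psi_b(\theta).$$
The second inequality holds because the convex function $\varphi$ lies above the line extending its piece on $[j-1,j]$. Averaging the first case over $A$ proves the claim. ∎

The next inequality will imply that the promises to all $k$ types can be kept at once.

**Proposition 4.2.** *Let $p\in\mathbb R_{\ge0}^k$, and let $\theta^1,\dots,\theta^k\in[0,1]^k$ satisfy $\langle p,\theta^b\rangle\le m$ for every $b$. Then $\sum_bp_b\,\psi_b(\theta^b)\le m$.*

*Proof.* The case $m=0$ is immediate, so scale $p$ to make $m=1$. Put $z_b=p_b\theta^b_b\in[0,1]$ and $Z=\sum_bz_b$. Put $a^b_i=1-\theta^b_i$ for $i\ne b$, put $a^b_b=0$, and let $\nu_b=\sum_ia^b_i$. We must show that $\sum_bz_b\varphi(\nu_b)\le1$.

Since $z_i\le p_i$, the hypothesis gives $z_b+\sum_{i\ne b}z_i\theta^b_i\le1$, which is
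$$\sum_iz_ia^b_i\ge Z-1.\tag{1}$$

If $Z\le1$ we are done. Otherwise write $Z=j+1-g$ with $j\ge1$ an integer and $g\in[0,1)$, and let $d_b=(j-\nu_b)^+$. By (1), $\nu_b\ge j-g$, so $d_b\le g$. Also
$$\varphi(\nu_b)\le\varphi(j-d_b)=\frac{1+d_b/j}{j+1}.$$
It therefore suffices to prove
$$\sum_bz_bd_b\le jg.\tag{2}$$

Order the types so that $z_1\ge\dots\ge z_k$, and let $\tau=\sum_{i>j}z_i$. As $Z>j$, both $\tau$ and $z_j$ are positive. Consider any $b$ with $d_b>0$. (If there is none, (2) is trivial.) The entries of $a^b$ lie in $[0,1]$ and sum to $j-d_b$, so the left side of (1) is at most
$$z_1+\dots+z_{j-1}+(1-d_b)z_j=Z-\tau-d_bz_j .$$
If $b\le j$, then since $a^b_b=0$, it is also at most
$$(Z-\tau-z_b)+(1-d_b)z_{j+1}\le Z-z_b-d_b\tau .$$
Comparing with (1) gives
$$d_bz_j\le1-\tau,\qquad\text{and}\qquad d_b\tau\le1-z_b\ \text{ if } b\le j.\tag{3}$$
In particular $\tau\le1$, so (3) also holds for those $b$ with $d_b=0$.

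Suppose that $j\ge2$. The second part of (3) gives
$$\sum_{b\le j}z_bd_b\le\sum_{b\le j}\frac{1-z_b}\tau=1-\frac{1-g}\tau\le g.$$
Moreover $\sum_{b>j}z_bd_b\le\tau g\le g$. The total is at most $2g\le jg$.

Suppose that $j=1$. Then $g=2-z_1-\tau$, and the two parts of (3) give
$$\sum_bz_bd_b\le\frac{z_1(1-z_1)}\tau+\frac{\tau(1-\tau)}{z_1}=g-\frac{(z_1-\tau)^2(Z-1)}{z_1\tau}\le g .$$
This proves (2) in both cases. ∎

Given weights on all slots, write $\theta_v=(\theta_{vb})_b$ and $\psi_{vb}=\psi_b(\theta_v)$.

**Proposition 4.3.** *For every user $u$ and all weights $\theta$, we can find in polynomial time a vector $x\in X_u$ such that, for every type $b$ and every list $S$ for $u$,*
$$\sum_vx_v\theta_{vb}\ge\sum_{v\in S}\psi_{vb}.\tag{4}$$

*Proof.* Let $S_b$ consist of the $c_u$ candidates with the largest $\psi_{vb}$. It suffices to satisfy (4) for $S=S_b$, which adds $k$ linear constraints to $X_u$. By the minimax theorem, these are feasible if every probability vector $p$ admits some $x\in X_u$ with
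$$\sum_vx_v\langle p,\theta_v\rangle\ge\sum_bp_b\sum_{v\in S_b}\psi_{vb}.$$
Let $m_1\ge m_2\ge\dots$ be the values $\langle p,\theta_v\rangle$ of the candidates. Choosing the top $c_u$ makes the left side $m_1+\dots+m_{c_u}$.

Sort each $S_b$ in the same order. Its $i$-th element $v(b,i)$ has $\langle p,\theta_{v(b,i)}\rangle\le m_i$. Proposition 4.2 then gives $\sum_bp_b\psi_{v(b,i),b}\le m_i$, and we sum over $i$. ∎

### 4.2. Predicted types

**Theorem 4.4.** *For predicted types, a polynomial time algorithm has ratio $(1-\frac1{2\sqrt\ell})\Gamma_t$.*

*Proof.* By linear programming, choose vectors $x_u\in X_u$ that maximize
$$\sum_{v,b}\min\Big(\lambda_{vb},\ t\sum_up_{ub}x_{uv}\Big).$$
Call the maximum $LP$, and serve each $u$ by $x_u$. The number of hits that the sampled lists make on a slot is a sum of independent indicators, with mean $t\sum_up_{ub}x_{uv}$. If this mean exceeds the threshold, discard hits independently in the analysis so that it equals the threshold. Proposition 3.3 then gives $\mathbb E\,TIDiv\ge(1-\frac1{2\sqrt\ell})LP$.

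By the minimax theorem, there are weights $\theta$ with
$$LP=\sum_\sigma\lambda_\sigma(1-\theta_\sigma)+t\sum_u\max_{x\in X_u}\sum_{v,b}p_{ub}x_v\theta_{vb}.$$
Let $x'_u$ be the vector of Proposition 4.3 for these weights. For any realization of the types, let $H^*$ maximize $TIDiv$ and put $y_\sigma=\min(\lambda_\sigma,\delta^{H^*}_\sigma)$. By (4),
$$\sum_u\sum_{b\in B(u)}\sum_vx'_{uv}\theta_{vb}\ \ge\ \sum_u\sum_{b\in B(u)}\sum_{v\in H^*(u)}\psi_{vb}\ \ge\ \sum_\sigma\psi_\sigma y_\sigma .$$
Taking expectations and applying Proposition 4.1 to every item gives
$$LP\ge\mathbb E\sum_\sigma\big[\lambda_\sigma(1-\theta_\sigma)+t\psi_\sigma y_\sigma\big]\ge\Gamma_t\,\mathbb E\,I^*.\qquad∎$$

### 4.3. Revealed types

Proposition 4.3 uses no prediction, so we can do without one by learning the weights as we go. Let $n=|L|$. Slots with $\lambda_\sigma=0$ keep weight 0 throughout. For the others, put $\eta_\sigma=1/\lceil\sqrt{\lambda_\sigma}\rceil$.

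> **Algorithm 1.** Start with $\theta_\sigma=1$ on every slot of positive threshold. For each user $u$, in uniformly random order:
> 1. On every such slot, set $\theta_\sigma\leftarrow\min(1,\theta_\sigma+\eta_\sigma\lambda_\sigma/n)$.
> 2. Serve $u$ by the vector of Proposition 4.3.
> 3. Learn $B(u)$. On every such slot that $u$ hit, set $\theta_\sigma\leftarrow\max(0,\theta_\sigma-\eta_\sigma)$.

**Theorem 4.5.** *For every assignment of types, Algorithm 1 has ratio at least $\max\{1/8,\ 1-4/\sqrt\ell\}\,\Gamma_t$.*

*Proof.* Let $\theta^i_\sigma$ be the weight used to serve the $i$-th user, and let $h^i_\sigma$ indicate that she hits $\sigma$. We bound
$$Y_\sigma=\sum_{i=1}^n\Big[\theta^i_\sigma h^i_\sigma+(1-\theta^i_\sigma)\frac{\lambda_\sigma}n\Big]$$
from above on every run, and then bound $\mathbb E\sum_\sigma Y_\sigma$ from below.

For the upper bound, note that $Y_\sigma=0$ if $\lambda_\sigma=0$. Fix any other slot and drop the subscript. The nonnegative potential $(1-\theta)^2/(2\eta)$ starts at 0. Step 1 lowers it by at least $(1-\theta^i)\lambda/n$, and a hit raises it by at most $1-\theta^i+\eta/2$. Hence $Y\le(1+\eta/2)\,\delta^H$.

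The nonnegative potential $\theta^2/(2\eta)$ starts at $1/(2\eta)$. Step 1 raises it by at most $\theta^i\lambda/n$. A hit decreases the weight by $d=\min(\eta,\theta^i)$ and lowers this potential by at least $\theta^i-d$. These decrements $d$ total at most $1+\eta\lambda$. Hence
$$Y\le\lambda+\frac1{2\eta}+1+\eta\lambda\le\lambda+3\sqrt\lambda .$$
Together, the two bounds give
$$\sum_\sigma Y_\sigma\le(1+3/\sqrt\ell)\,TIDiv(H).\tag{5}$$

For the lower bound, let $H^*$ maximize $TIDiv$. For each slot, choose a set $W_\sigma$ of $\min(\lambda_\sigma,\delta^{H^*}_\sigma)$ users who hit it in $H^*$. Condition on the first $i-1$ rounds, and let $Q$ be the set of the $r=n-i+1$ remaining users. The weights $\theta^i$ are now fixed, and the next user is uniform in $Q$. By (4) and Proposition 4.1, the $i$-th terms of the $Y_\sigma$ have total conditional expectation at least
$$\frac1n\sum_\sigma\Big[\lambda_\sigma(1-\theta^i_\sigma)+t\,\psi_\sigma\,\frac nr|W_\sigma\cap Q|\Big]\ \ge\ \frac{\Gamma_t}n\sum_\sigma\min\Big(\lambda_\sigma,\frac nr|W_\sigma\cap Q|\Big),$$
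where $\psi$ is computed from $\theta^i$.

Unconditionally, $|W_\sigma\cap Q|$ is hypergeometric. Its mean is $|W_\sigma|r/n\le\lambda_\sigma r/n$, and its variance is at most its mean. By Proposition 3.3 with threshold $\lambda_\sigma r/n$, the last minimum has expectation at least
$$\Big(1-\frac12\sqrt{\frac n{r\ell}}\Big)|W_\sigma| .$$
Its expectation is also at least $\mathbb E|W_\sigma\cap Q|=|W_\sigma|r/n$. Summing over $r$ and using $\sum_{r\le n}r^{-1/2}\le2\sqrt n$, we obtain
$$\mathbb E\sum_\sigma Y_\sigma\ge\max\{1/2,\ 1-1/\sqrt\ell\}\,\Gamma_tI^* .$$
Combining this with (5) proves the theorem. ∎

## 5. Arbitrary Thresholds

The bounds of Section 4 lose a constant factor for small thresholds, and in particular for $ItemDiv$. We now remove this loss when $\Gamma_t/t$ is small. The algorithm is combinatorial and needs no random order.

It handles both settings at once. For revealed types, let $p_{ub}$ be the indicator of $b\in B(u)$. The algorithm reads $p_{ub}$ only after serving $u$.

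Fix $\varepsilon$ with $(\Gamma_t/t)^{1/3}\le\varepsilon<1/7$. If there is no such $\varepsilon$, the third bound of Theorem 3.1 is vacuous. Each slot has a state $\pi_\sigma$, which starts at 1 if $\lambda_\sigma>0$ and at 0 otherwise, and never increases. A slot is *fresh* if $\pi_\sigma\ge1-\varepsilon$ and *closed* if $\pi_\sigma<\varepsilon$.

Let $s_v$ be the number of closed slots of item $v$, and put $w_v=(\Gamma_t-P_{s_v})^+$. Then $w_v$ is nonincreasing in $s_v$. The definitions of $\varepsilon$ and $\Gamma_t$ give
$$w_v\le t\varepsilon^3\qquad\text{and}\qquad w_v\le\frac t{s_v+1}.\tag{6}$$

> **Algorithm 2.** For each user $u$:
> 1. Sort her candidates as $v_1,v_2,\dots$ by increasing $s_v$. Let $v_{b,i}$, if it exists, be the $i$-th candidate in this order whose slot of type $b$ is fresh.
> 2. For each $i\le c_u$, propose the value $\varepsilon$ for $v_i$. For each type $b$ that is closed at $v_i$, also propose $(1-\varepsilon)w_{v_i}/t$ for $v_{b,i}$.
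> 3. Let $x_{uv}$ be the largest value proposed for $v$, or 0 if there is none. Serve $u$ by $x_u$.
> 4. For each slot $(v,b)$ of positive threshold, multiply $\pi_{vb}$ by $1-t\,x_{uv}p_{ub}/\lambda_{vb}$.

By (6), every proposal is at most $\varepsilon$, and the proposals for each $i$ sum to at most 1. Hence $x_u\in X_u$.

**Theorem 5.1.** *For every fixed order of the users, Algorithm 2 has ratio at least $(1-7\varepsilon)\Gamma_t$, both for revealed types and for predicted types.*

*Proof.* The vectors $x_u$ and the states are determined by the numbers $p_{ub}$. A bar will denote a final value.

Imagine that each hit made by a sampled list on $\sigma$ lands in one of $\lambda_\sigma$ cells, chosen uniformly. Each cell stays empty with probability $\bar\pi_\sigma$, and at most $\min(\lambda_\sigma,\delta^H_\sigma)$ cells are occupied. Thus
$$\mathbb E\,TIDiv(H)\ge V:=\sum_\sigma\lambda_\sigma(1-\bar\pi_\sigma).$$

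In Step 4, user $u$ adds a *gain* of $t\,x_{uv}p_{ub}\pi_{vb}$ to the term of slot $(v,b)$. Let $V_{ub}$ be her total gain on slots of type $b$, and let $F_{ub}$ be the part made on slots that were fresh when she arrived. Then $V=\sum_{u,b}V_{ub}$, and we put $F=\sum_{u,b}F_{ub}$. We claim that, for every list $S$ for $u$,
$$p_{ub}\sum_{\substack{v\in S\\(v,b)\text{ fresh at the end}}}\bar w_v\ \le\ \frac{F_{ub}}{(1-\varepsilon)^2}+\varepsilon V_{ub}.\tag{7}$$

Sort the items of this sum as in Step 1, and let $v$ be the $i$-th. Then $v_{b,i}$ exists and $\bar w_v\le w_v\le w_{v_i}$. There are two cases.

- If $(v_i,b)$ is not closed, the gain on it is at least $t\varepsilon^2p_{ub}$. By (6), this is at least $p_{ub}w_{v_i}/\varepsilon$.
- If $(v_i,b)$ is closed, the gain on the fresh slot $(v_{b,i},b)$ is at least $(1-\varepsilon)^2p_{ub}w_{v_i}$.

The items $v_i$ are distinct for different $i$, and so are the items $v_{b,i}$. Summing over $i$ proves (7).

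Let $H^*$ maximize $TIDiv$ for the realized types, and put $y_\sigma=\min(\lambda_\sigma,\delta^{H^*}_\sigma)$. Since $\Gamma_t\le\bar w_v+P_{\bar s_v}$,
$$\Gamma_tI^*\le\sum_{(v,b)\text{ fresh}}y_{vb}\,\bar w_v+\sum_v\Lambda_vP_{\bar s_v}+\Gamma_t\sum_{\sigma\text{ not fresh}}\lambda_\sigma,$$
where freshness refers to the final state. By (7), which holds for every list, the first sum has expectation at most $F/(1-\varepsilon)^2+\varepsilon V$. By the definition of $P_s$, the second sum is at most the total threshold $K$ of the slots that are closed at the end. The third term is at most $\Gamma_tV/\varepsilon\le\varepsilon V$.

It remains to see that $F$ and $K$ count almost disjoint parts of $V$. An update of a fresh slot leaves $\pi_\sigma\ge(1-\varepsilon)^2$, so each slot contributes at most $2\varepsilon\lambda_\sigma$ to $F$. A slot that ends closed therefore contributes at most $(1+2\varepsilon)\lambda_\sigma$ to $F+K$, and at least $(1-\varepsilon)\lambda_\sigma$ to $V$. Any other slot contributes no more to $F+K$ than to $V$. Hence $F+K\le\frac{1+2\varepsilon}{1-\varepsilon}V$, and
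$$\Gamma_t\,\mathbb E\,I^*\le\Big[\frac{1+2\varepsilon}{(1-\varepsilon)^3}+2\varepsilon\Big]V\le\frac{1+4\varepsilon}{(1-\varepsilon)^3}\,V\le\frac V{1-7\varepsilon}.\qquad∎$$

## 6. Conclusions and Future Work

When the thresholds are large or the ratio is small, the worst-case price of withholding a user's own type is given asymptotically by $\Gamma_t$. In these limits, predictions of independent types, types disclosed after service, and full knowledge of all other users' types give the same worst-case ratio.

When $k$ and the thresholds are both small, Theorem 3.1 determines the ratio only within a constant factor. We do not know, for example, whether an impartial recommender can guarantee $3/4$ of the optimal $ItemDiv$ with two types. Two other questions remain open here: the case in which all items assign the same unequal thresholds to the same types, and the case in which a user's type may change the probability of her list by a bounded factor.
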